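# Exact rates in the Argmin-theorem for break-points in binary regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the least squares fit of a step function with $k$ jumps to binary responses. We determine the exact asymptotics of the probability that estimating the levels changes the estimate of a break-point, and of the resulting total variation distance. Whenever the midpoint $\theta$ of the two adjacent levels is irrational, both are given by series over the rational approximations of $\theta$. The rate is $\exp(-n^{1/5+o(1)})$ for almost every $\theta$, and in general it is governed by the irrationality exponent of $\theta$. The same results hold for the maximum likelihood estimator.

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with regression function $m(x)=\mathbb E[Y\mid X=x]$. Write $g_{(t,a)}$ for the left-continuous step function with break-points $t_1<\dots<t_k$ and levels $a_1,\dots,a_{k+1}$, and put
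$$S(t,a):=\mathbb E\big[(Y-g_{(t,a)}(X))^2\big],\qquad S_n(t,a):=\frac1n\sum_{i=1}^n\big(Y_i-g_{(t,a)}(X_i)\big)^2. \tag{1}$$
The minimizer $(\tau,\alpha)$ of $S$ is estimated by a minimizer $(\tau_n,\alpha_n)$ of $S_n$. If the levels were known, one would instead use a minimizer $\tau_n^0$ of $S_n(\cdot,\alpha)$. Argmin-theorems assign the same limit to both estimators. We ask how often they actually differ, and how far apart their distributions are.

For a time-ordered sample with one change-point, the limit variable is the minimizer of a two-sided random walk. For binary data this goes back to Hinkley and Hinkley (1970) [12]. Hinkley (1972) [11] shows that estimating the remaining parameters leaves the limit unchanged. When these parameters are known, the speed of convergence is geometric. By results of Borovkov (1999) [3] and Jandhyala and Fotopoulos (2001) [13], the total variation distance between the centred maximum likelihood estimator and its limit is at most
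$$4\varphi^{\min(N,n-N)}, \tag{2}$$
where $N$ is the change-point and $\varphi<1$; see Theorem 2.2 in Fotopoulos, Jandhyala and Khapalova (2010) [9]. For estimated parameters, [9] examines this distance by simulation in the Gaussian case.

With a random design the limit process is compound Poisson, and its minimizers fill at least one interval. Ferger (2004) [6] gives asymptotic bounds for such non-unique cases. Lan, Banerjee and Michailidis (2009) [14] and Seijo and Sen (2011) [16] prove convergence of the smallest and largest minimizer when there is only one minimizing interval. Binary responses are treated by Ferger and Klotsche (2009) [7], and several jumps by Grønneberg, Hermansen and Hjort [10].

Ferger and Rosar (2025) [8] allow $k$ jumps and a non-parametric $m$. Their rescaled processes are built from $S_n(\cdot,\alpha_n)$, but the compound Poisson limits $Z^{(1)},\dots,Z^{(k)}$ are independent of each other and of the normal limit $W$ of $\sqrt n(\alpha_n-\alpha)$. This gives the product form
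$$\limsup_{n\to\infty}\mathbb P\big(n(\tau_{n,j}-\tau_j)\in F_j\ \forall j,\ \sqrt n(\alpha_{n,i}-\alpha_i)\in B_i\ \forall i\big)\le\prod_{j=1}^k\mu_j(F_j)\prod_{i=1}^{k+1}\mathbb P(W_i\in B_i) \tag{3}$$
for closed sets $F_j$ and continuity sets $B_i$. Here $\mu_j$ is the capacity functional of the set $A(Z^{(j)})$ of all minimizers of $Z^{(j)}$.

In this paper we find the exact speed at which $\alpha_n$ loses its influence on the break-points when $Y\in\{0,1\}$. The criterion determines a break-point only up to a gap between neighbouring design points. We therefore record the gap, that is,
$$K_{n,j}:=\#\{i:X_i\le\tau_{n,j}\}-\#\{i:X_i\le\tau_j\}, \tag{4}$$
and define $K^0_{n,j}$ in the same way from $\tau^0_{n,j}$.

If $\theta=(\alpha_j+\alpha_{j+1})/2$ is irrational, then $A(Z^{(j)})$ is a single interval, whose index $K$ is the limit variable of (4). For rational $\theta$ the limit walk has ties, a difficulty with discrete data noted by Cho and Kirch (2022) [5]. That case is not considered here.

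Let $\bar\Phi$ be the standard normal tail function. With explicit constants $c,v>0$, put
$$\Sigma_n:=\sum_{p/q\in(0,1)}q^{-3/2}e^{-cq}\,\bar\Phi\Big(\sqrt{n/v}\,\Big|\frac pq-\theta\Big|\Big), \tag{5}$$
where the sum runs over reduced fractions. Let $\Sigma_n^\uparrow$ and $\Sigma_n^\downarrow$ be its parts with $p/q>\theta$ and $p/q<\theta$. Theorem 2 and Remark 3 show that for every irrational $\theta$,
$$\mathbb P(K_{n,j}\ne K^0_{n,j})\sim\kappa\,\Sigma_n,\qquad d_{TV}(K_{n,j},K)\sim\kappa\max(\Sigma_n^\uparrow,\Sigma_n^\downarrow). \tag{6}$$
The constant $\kappa$ is given in (10). The first relation holds for non-parametric $m$, and the second when $m$ is itself a step function with $k$ jumps. Corollary 4 gives the rate at which all $k$ estimators approach their product limit.

Let $d_n$ be either left-hand side in (6), and let $\rho$ be the irrationality exponent of $\theta$. Then Corollary 5 yields
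$$\liminf_{n\to\infty}\frac{\log\log(1/d_n)}{\log n}=\frac1{2\rho+1},\qquad\limsup_{n\to\infty}\frac{\log\log(1/d_n)}{\log n}=\frac{\rho-1}{3\rho-1}. \tag{7}$$
Both values equal $1/5$ for almost every $\theta$. In particular, the geometric rate in (2) never survives estimation of the levels. Theorem 6 extends these results to maximum likelihood. To our knowledge, not even the order of $\log d_n$ was known before.

The proof rests on the following observation. The two estimators differ only if a fraction $p/q$ lies between $\theta$ and its estimate, and the convex minorant of the partial sums has a face with slope $p/q$. Counting such faces by cyclic shifts is classical; see Spitzer (1956) [17] and Abramson et al. (2011) [1]. For faces that straddle the break-point we use the recursion method of Vatutin and Wachtel (2009) [19].

## 2. An Argmin-theorem for Bernoulli walks with varying drift

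Throughout, $b$ and $C$ are positive constants that may change from line to line.

Fix $0<m^-<\theta<m^+<1$ with $\theta$ irrational. Let $\eta_l$, $l\in\mathbb Z$, be independent Bernoulli variables with mean $m^-$ for $l\le0$ and mean $m^+$ for $l\ge1$. Define
$$U_0:=0,\qquad U_l-U_{l-1}:=\eta_l,\qquad U_l(s):=U_l-sl.$$
Almost surely $U_l(s)\to\infty$ as $|l|\to\infty$, locally uniformly in $s\in(m^-,m^+)$. Hence the set $A(s)$ of minimizers of $l\mapsto U_l(s)$ is finite and non-empty, and $A(s')\subseteq A(s)$ for all $s'$ close to $s$. For irrational $s$ it is a singleton. Put $K(s):=\min A(s)$ and $K:=K(\theta)$. Adding the two inequalities that express minimality at $s$ and at $s'$ gives
$$\max A(s)\le\min A(s')\qquad\text{for }s<s'. \tag{8}$$
The same holds for minimization over a finite range.

We now introduce the constants. Let
$$I^\pm(u):=u\log\frac u{m^\pm}+(1-u)\log\frac{1-u}{1-m^\pm},\qquad c^\pm:=I^\pm(\theta),\qquad c:=\min(c^-,c^+),$$
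and let $\beta:=\log\frac{m^+(1-m^-)}{m^-(1-m^+)}>0$. Under $P_u$, let $y_1,y_2,\dots$ be independent Bernoulli variables with mean $u$, and let $\zeta_l:=\sum_{i\le l}(y_i-u)$. For $z\ge0$ and integers $a\ge0$, put
$$V^\pm(z):=\sum_{l\ge0}P_\theta(\pm\zeta_1<0,\dots,\pm\zeta_l<0,\ \pm\zeta_l\ge-z),$$
$$h_a^\pm:=E_\theta\big[e^{\mp\beta\zeta_a}V^\pm(\pm\zeta_a);\ \pm\zeta_1>0,\dots,\pm\zeta_a>0\big].$$
Thus $V^\pm$ is the renewal function of the descending ladder heights of $\pm\zeta$, and $h_0^\pm=V^\pm(0)=1$. Finally, for $i\in\mathbb Z$ let
$$\omega_i^\pm:=\frac{\mathbf 1\{c^\pm=c\}}{\sqrt{2\pi\theta(1-\theta)}}\cdot\begin{cases}\mathbb P(K=i),&\pm i\ge0,\\ \mathbb P(K=0)\,e^{-|i|\,|c^+-c^-|}\,h^\pm_{|i|},&\pm i<0,\end{cases} \tag{9}$$
and
$$\kappa:=\sum_{i\in\mathbb Z}(\omega_i^++\omega_i^-),\qquad\kappa':=\sum_{i\in\mathbb Z}|\omega_i^+-\omega_i^-|. \tag{10}$$

Write $\chi_q:=q^{-3/2}e^{-cq}$. Let $\chi(s)$ be the sum of $\chi_q$ over all reduced fractions $p/q\in(0,1)$ strictly between $\theta$ and $s$. The next result describes how $K$ reacts to a small change of the drift.

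**Proposition 1.** *We have $0<\kappa<\infty$. If $s\to\theta$ through irrational values, then for each $i\in\mathbb Z$,*
$$\mathbb P(K(s)\ne K)/\chi(s)\to\kappa, \tag{11}$$
$$\mathbb P\big(K(s)\ne K,\ K(s)\wedge K\le i\big)/\chi(s)\to\kappa-\sum_{l>i}\omega_l^+, \tag{12}$$
$$\mathbb P\big(K(s)\ne K,\ K(s)\vee K\ge i\big)/\chi(s)\to\kappa-\sum_{l<i}\omega_l^-. \tag{13}$$

*Proof.* **Step 1: the fractions between $\theta$ and $s$.** We use the Stern–Brocot construction. Start with the interval $(0/1,1/1)$. As long as the mediant of its endpoints is not between $\theta$ and $s$, cut the interval at the mediant and keep the part containing both points.

This stops at an interval $(p_1/q_1,p_2/q_2)$ with $p_2q_1-p_1q_2=1$. Its mediant
$$r=\frac pq:=\frac{p_1+p_2}{q_1+q_2}$$
is reduced and lies between $\theta$ and $s$. As $s\to\theta$ we have $r\to\theta$, so $q\to\infty$. The length $1/(q_1q_2)$ of the interval then tends to zero. Thus both endpoints tend to $\theta$, and $q_*:=q_1\wedge q_2\to\infty$.

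Every integer pair $(p',q')$ with $q'\ge1$ and $p'/q'$ in this interval is a combination of $(p_1,q_1)$ and $(p_2,q_2)$ with positive integer coefficients. So either $(p',q')=(p,q)$ or $q'\ge q+q_*$. Writing $q'=q+d$, we also have
$$|p'-q'\theta|\le\frac{q'}{q_1q_2}\le\frac{2(1+d)}{q_*}. \tag{14}$$
In particular, $p-q\theta\to0$.

Let $\mathcal P$ be the set of all pairs $(p',q')\ne(p,q)$, reduced or not, with $p'/q'$ between $\theta$ and $s$. For each $d\ge q_*$ it contains at most $1+2(1+d)/q_*$ pairs. Therefore, for every fixed $C$,
$$\sum_{(p',q')\in\mathcal P}\chi_{q'}e^{C|p'-q'\theta|}\le\chi_q\sum_{d\ge q_*}\Big(1+\frac{2(1+d)}{q_*}\Big)e^{-cd+2C(1+d)/q_*}=o(\chi_q). \tag{15}$$
It follows that $\chi(s)\sim\chi_q$.

**Step 2: the probability of a face.** Let $u=p'/q'$ lie in a fixed compact neighbourhood of $\theta$ inside $(m^-,m^+)$. Denote by $T_i(p',q')$ the event that $i$ and $i+q'$ are consecutive elements of $A(u)$. Put
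$$L_i(u):=\mathbb P\big(U_l(u)\ge U_i(u)\ \forall l<i\big),\qquad L_i'(u):=\mathbb P\big(U_l(u)\ge U_i(u)\ \forall l>i\big),$$
$$\mathcal E:=\{\zeta_1>0,\dots,\zeta_{q'-1}>0,\ \zeta_{q'}=0\}.$$
Let $a$ be the number of non-positive indices among $i+1,\dots,i+q'$.

The density of the Bernoulli law with mean $m^\pm$ with respect to that with mean $u$ is
$$y\mapsto\exp\big\{-I^\pm(u)+(\operatorname{logit}m^\pm-\operatorname{logit}u)(y-u)\big\}.$$
We apply this to the steps $i+1,\dots,i+q'$ and use $\zeta_{q'}=0$. Since the steps before, inside and after this block are independent,
$$\mathbb P(T_i(p',q'))=L_i(u)\,L'_{i+q'}(u)\,e^{-aI^-(u)-(q'-a)I^+(u)}\,E_u[e^{-\beta\zeta_a};\mathcal E]. \tag{16}$$

The exponential factor is at most $e^{-cq'+C|p'-q'\theta|}$. Hoeffding's inequality gives $L_i(u)\le\mathbb P(U_i(u)\le0)\le e^{-bi}$ for $i>0$, and likewise $L'_i(u)\le e^{-b|i|}$ for $i<0$. Together with Lemma 7(1) in the appendix, this shows for all $i\in\mathbb Z$ that
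$$\mathbb P(T_i(p',q'))\le C\chi_{q'}e^{C|p'-q'\theta|}\big(1+|i|\wedge|i+q'|\big)^{-3/2}. \tag{17}$$

**Step 3: faces with slope $r$.** Write $T_i:=T_i(p,q)$ and fix $i$, so that $a=(-i)\vee0$ for large $q$. The values $U_l(\theta)$ are pairwise distinct, and $U_l(u)\to\infty$ locally uniformly in $u$. Hence
$$L_i(r)L'_{i+q}(r)=L_i(r)L_0'(r)\to L_i(\theta)L'_0(\theta)=\mathbb P(K=i\vee0).$$
By (14),
$$aI^-(r)+(q-a)I^+(r)=qc^++a(c^--c^+)+o(1).$$
Now (16) and Lemma 7(2) give the first of the relations
$$\mathbb P(T_i)/\chi_q\to\omega_i^+,\qquad\mathbb P(T_{i-q})/\chi_q\to\omega_i^-. \tag{18}$$
The second follows by applying the first to the steps $1-\eta_{1-l}$ and the slope $1-\theta$, which reflects the walk in time.

The events $T_i^*:=\{A(r)=\{i,i+q\}\}\subseteq T_i$ satisfy (16) with strict inequalities in $L$ and $L'$. This does not affect the limits, so (18) holds for $T_i^*$ as well. Moreover, (17) and (18) give $\kappa<\infty$. Since $U_l(\theta)$ has positive drift in both directions, $\mathbb P(K=0)>0$, and so $\kappa>0$.

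**Step 4: conclusion.** Sums over $l\in\mathbb Z$ of $\mathbb P(T_l)/\chi_q$ or $\mathbb P(T_l^*)/\chi_q$ are treated as follows. Split the sum at $l=-q/2$ and index the lower half by $l+q$. By (17) and (18), dominated convergence applies to each half. In particular, $\sum_l\mathbb P(T_l\setminus T_l^*)=o(\chi_q)$. By (15) and (17), the union of all $T_l(p',q')$ with $(p',q')\in\mathcal P$ also has probability $o(\chi_q)$.

Outside these exceptional events, $A(u)$ is a singleton for every $u\ne r$ between $\theta$ and $s$. It is therefore constant on each side of $r$, and by (8) its two values are $\min A(r)$ and $\max A(r)$. So $K(s)\ne K$ holds exactly when one of the disjoint events $T_l^*$ occurs, and then $\{K(s),K\}=\{l,l+q\}$. Summing over all $l$, over $l\le i$, and over $l+q\ge i$ gives (11), (12) and (13). $\square$

## 3. Exact rates of convergence

Let $Y\in\{0,1\}$, and let $X$ have a continuous distribution function $F$. Passing to $F(X)$ does not change the counts in (4), so we take $X$ uniform on $(0,1)$. All minimizations are over $0<t_1<\dots<t_k<1$ and $a\in[0,1]^{k+1}$. The estimators $(\tau_n,\alpha_n)$ and $\tau_n^0$ may be any measurable minimizers.

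Put $\tau_0:=0$, $\tau_{k+1}:=1$, $J_i:=(\tau_{i-1},\tau_i]$ and $\theta_j:=(\alpha_j+\alpha_{j+1})/2$. We assume the following for $1\le j\le k$.

- **(C1)** $(\tau,\alpha)$ is the only minimizer of $S$.
- **(C2)** There are $m_j^\pm\in(0,1)$ such that $m(x)=m_j^\pm+O(|x-\tau_j|^{1/2})$ as $x\to\tau_j\pm$.
- **(C3)** $(\alpha_{j+1}-\alpha_j)(m_j^--\theta_j)<0<(\alpha_{j+1}-\alpha_j)(m_j^+-\theta_j)$.

Condition (C3) says that the compound Poisson limit drifts upwards in both directions. All three conditions hold if $m$ is a step function with exactly $k$ jumps and levels in $(0,1)$.

Fix $j$ such that $\theta_j$ is irrational. Replacing $Y$ by $1-Y$ leaves the break-point estimators unchanged, so we may assume $\alpha_j<\alpha_{j+1}$. We use the notation of Section 2 with $\theta=\theta_j$ and $m^\pm=m_j^\pm$. Put
$$v:=\frac14\sum_{i=j}^{j+1}\frac{\alpha_i(1-\alpha_i)}{|J_i|},\qquad R_n:=\min_{q\ge1}\Big\{cq+\frac{n\|q\theta\|^2}{2vq^2}\Big\}, \tag{19}$$
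where $\|\cdot\|$ is the distance to the nearest integer. Since $\alpha_i=\mathbb E[Y\mid X\in J_i]$, condition (C2) gives $v>0$. The series $\Sigma_n=\Sigma_n^\uparrow+\Sigma_n^\downarrow$ is defined by (5), and $d_{TV}(\xi,\xi'):=\frac12\sum_x|\mathbb P(\xi=x)-\mathbb P(\xi'=x)|$.

**Theorem 2.** *Assume (C1)–(C3) and let $\theta_j$ be irrational. Then, as $n\to\infty$,*
$$\mathbb P(K_{n,j}\ne K_{n,j}^0)\sim\kappa\,\Sigma_n, \tag{20}$$
$$d_{TV}(K_{n,j},K_{n,j}^0)\sim\tfrac12\big(\kappa\,\Sigma_n+\kappa'\,|\Sigma_n^\uparrow-\Sigma_n^\downarrow|\big). \tag{21}$$
*If $m$ is constant on a left and on a right neighbourhood of $\tau_j$, then (21) also holds with $K$ in place of $K^0_{n,j}$.*

*Proof.* Write $K_n:=K_{n,j}$, $K_n^0:=K^0_{n,j}$ and $\theta_n:=(\alpha_{n,j}+\alpha_{n,j+1})/2$. By Lemma 8,
$$R_n\to\infty,\qquad R_n=o(n^{1/3}),\qquad e^{-2R_n}=o(\Sigma_n).$$
Let $M:=\lceil C_0R_n\rceil$, where $C_0$ is so large that the terms $e^{-bM}$ below are $O(e^{-2R_n})$. We use the events $\Omega_n\subseteq\Gamma_n$, the $2M$ responses $\mathbf y=\mathbf y_j$ next to $\tau_j$, and the sample mean $\Psi_n=\Psi_{n,j}$ from Lemma 9.

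**Step 1: separating the slope from the walk.** Fix $\varepsilon>0$ with $[\theta-\varepsilon,\theta+\varepsilon]\subset(m^-,m^+)$. Let $B\subseteq\mathbb Z^2$ be one of the sets
$$\{(x,x'):x<x'\},\qquad\{(x,x'):x<x',\ x\le i\},\qquad\{(x,x'):x<x',\ x'\ge i\}.$$
Each is preserved when $x'$ increases. Put $G(s):=\mathbb P((K,K(s))\in B)$ for $|s-\theta|\le\varepsilon$, and extend $G$ by its values at the endpoints. By (8), $G$ is non-decreasing and vanishes for $s\le\theta$.

Let $K_M(\mathbf y,s)$ be the smallest minimizer on $[-M,M]$ of the walk with steps $\mathbf y$ and slope $s$. Hoeffding's inequality gives $\mathbb P(K_M(\eta,s)\ne K(s))\le Ce^{-bM}$ uniformly for $|s-\theta|\le\varepsilon$.

On $\Gamma_n$, let $\Psi_n'$ be $\Psi_n$ with the $2M$ summands belonging to $\mathbf y$ deleted. Given the design, $\Psi_n'$ and $\mathbf y$ are independent. With $\delta_n:=CM/n$ and $C$ large, we have $|\Psi_n-\Psi_n'|\le\delta_n$ on $\Gamma_n$ and $|\theta_n-\theta-\Psi_n'|<\delta_n$ on $\Omega_n$. So by (8) and Lemma 9(2), on $\Omega_n$,
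$$K_n^0=K_M(\mathbf y,\theta),\qquad K_M(\mathbf y,\theta+\Psi_n'-\delta_n)\le K_n\le K_M(\mathbf y,\theta+\Psi_n'+\delta_n).$$
Condition on the design and on $\Psi_n'$, and replace $\mathbf y$ by $\eta$ using Lemma 9(1). Since $\mathbb P(|\Psi_n|>\varepsilon/2)\le2e^{-bn}$, we obtain, up to additive errors $O(e^{-2R_n})$,
$$(1-o(1))\,\mathbb EG(\theta+\Psi_n-2\delta_n)\le\mathbb P\big((K_n^0,K_n)\in B\big)\le(1+o(1))\,\mathbb EG(\theta+\Psi_n+2\delta_n). \tag{22}$$

**Step 2: normal approximation.** The variable $\Psi_n$ is a mean of bounded, centred i.i.d. variables with variance $v$. Cramér's theorem [15, Chapter VIII] states that $\mathbb P(\sqrt{n/v}\,\Psi_n>z)/\bar\Phi(z)\to1$ uniformly for $z\le z_n$, whenever $z_n=o(n^{1/6})$.

Here $\sqrt{R_n}=o(n^{1/6})$ and $\sqrt{R_n}\cdot\sqrt n\,\delta_n\to0$. Thus a shift of order $\sqrt n\,\delta_n$ changes $\bar\Phi(z)$ only by a factor $1+o(1)$ for $0\le z\le3\sqrt{R_n}$. For larger $z$ all the tails concerned are $O(e^{-2R_n})$ by monotonicity. Hence, uniformly in $x\ge0$, both $\mathbb P(\Psi_n\ge x-2\delta_n)$ and $\mathbb P(\Psi_n>x+2\delta_n)$ equal
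$$(1+o(1))\,\bar\Phi\big(x\sqrt{n/v}\big)+O(e^{-2R_n}). \tag{23}$$
Integrate (23) against $dG(\theta+x)$ and insert the result in (22). With a standard normal variable $\mathcal N$, this gives
$$\mathbb P\big((K_n^0,K_n)\in B\big)=(1+o(1))\,\mathbb EG\big(\theta+\sqrt{v/n}\,\mathcal N\big)+o(\Sigma_n).$$

The argument of $G$ is a.s. irrational. It leaves any fixed neighbourhood of $\theta$ with probability $O(e^{-bn})=o(\Sigma_n)$. So Proposition 1 applies under the expectation. Furthermore, by Fubini's theorem,
$$\mathbb E\big[\chi(\theta+\sqrt{v/n}\,\mathcal N);\ \mathcal N>0\big]=\Sigma_n^\uparrow.$$
The same argument, with $G$ non-increasing, treats the sets $\{x'<x\}$, $\{x'<x,\ x'\le i\}$ and $\{x'<x,\ x\ge i\}$.

Put $D^\uparrow:=\{K_n>K_n^0\}$ and $D^\downarrow:=\{K_n<K_n^0\}$. Taking differences in $i$, we find for $\bullet\in\{\uparrow,\downarrow\}$ that
$$\begin{aligned}\mathbb P(D^\bullet)&=\kappa\,\Sigma_n^\bullet+o(\Sigma_n),\\ \mathbb P(D^\bullet,\ K_n\wedge K_n^0=i)&=\omega_i^+\Sigma_n^\bullet+o(\Sigma_n),\\ \mathbb P(D^\bullet,\ K_n\vee K_n^0=i)&=\omega_i^-\Sigma_n^\bullet+o(\Sigma_n).\end{aligned} \tag{24}$$
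The first line proves (20).

**Step 3: total variation.** Put $\Delta_n(x):=\mathbb P(K_n=x)-\mathbb P(K_n^0=x)$. Only $D^\uparrow\cup D^\downarrow$ contributes to this difference. For fixed $x$, (24) gives
$$\Delta_n(x)=(\omega_x^--\omega_x^+)(\Sigma_n^\uparrow-\Sigma_n^\downarrow)+o(\Sigma_n). \tag{25}$$
It remains to show that moves to the right and to the left do not cancel far from the origin.

On $\Omega_n$, let $q:=|K_n-K_n^0|$ and let $p$ be the sum of the $q$ responses between the two estimators. Use the minimality of $K_n^0$ at slope $\theta$ and of $K_n$ at slope $\theta_n$. It gives
$$0<p-q\theta\le q(\theta_n-\theta)\ \text{ on }D^\uparrow,\qquad0<q\theta-p\le q(\theta-\theta_n)\ \text{ on }D^\downarrow.$$
By Lemma 9, both upper bounds are at most $\varepsilon_n:=CM^{3/2}n^{-1/2}\to0$.

Fix $H\in\mathbb N$ and let $n$ be so large that $2\varepsilon_n<\|l\theta\|$ for $1\le l\le2H$. Then $q>2H$ on $\Omega_n\cap D^\bullet$. Suppose that $(p,q)$ occurs on $\Omega_n\cap D^\uparrow$ and $(p',q')$ occurs on $\Omega_n\cap D^\downarrow$. Then
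$$0<(p-p')-(q-q')\theta\le2\varepsilon_n,$$
which forces $|q-q'|>2H$.

Let $D_H^\bullet$ be the part of $\Omega_n\cap D^\bullet$ on which one of $K_n,K_n^0$ lies in $[-H,H]$. The other one then takes a value $x$ with $|x|>H$ and $\big||x|-q\big|\le H$. By the preceding paragraph, the same $x$ cannot occur on both $D_H^\uparrow$ and $D_H^\downarrow$. On each of these events, the sign of $x$ determines which estimator equals $x$. So for $|x|>H$ the contributions of $D_H^\uparrow\cup D_H^\downarrow$ to $\Delta_n(x)$ do not cancel.

By (24), this union has probability $(\kappa_H+o(1))\Sigma_n$, where $\kappa_H:=\sum_{|i|\le H}(\omega_i^++\omega_i^-)$. Therefore
$$\Big|\sum_{|x|>H}|\Delta_n(x)|-\kappa_H\Sigma_n\Big|\le2(\kappa-\kappa_H)\Sigma_n+o(\Sigma_n).$$
Combine this with (25) for $|x|\le H$. Letting $n\to\infty$ and then $H\to\infty$ proves (21).

Finally, if $m$ is constant on both sides of $\tau_j$, the density in Lemma 9(1) equals one for large $n$. Then $d_{TV}(K_n^0,K)=O(e^{-2R_n})=o(\Sigma_n)$, which proves the last assertion. $\square$

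**Remark 3.** If $c^+\ne c^-$, one of the sequences $\omega^\pm$ vanishes. Then $\kappa'=\kappa$, and the right-hand side of (21) is $\kappa\max(\Sigma_n^\uparrow,\Sigma_n^\downarrow)$.

This is always the case when $m=g_{(\tau,\alpha)}$. Indeed, then $m^\pm=\theta\pm\delta$ with $\delta>0$, and
$$c^+-c^-=2(1-\theta)\operatorname{artanh}\frac\delta{1-\theta}-2\theta\operatorname{artanh}\frac\delta\theta.$$
Since $x\operatorname{artanh}(\delta/x)$ is strictly decreasing in $x$, this vanishes only at the rational point $\theta=1/2$.

Next we consider all break-points together. Let $K^{(1)},\dots,K^{(k)}$ be independent versions of the variables $K$ belonging to $j=1,\dots,k$. Let $R_n^*$ be the smallest of the corresponding numbers $R_n$.

**Corollary 4.** *Let $m$ be a step function with exactly $k$ jumps and levels in $(0,1)$, and let all $\theta_j$ be irrational. Then*
$$\log d_{TV}\big((K_{n,1},\dots,K_{n,k}),(K^{(1)},\dots,K^{(k)})\big)=-R_n^*+O(\log R_n^*).$$

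*Proof.* The distance is at least that of each marginal. So Theorem 2 and Lemma 8 give the lower bound.

For the upper bound, apply Lemma 9 with $M=\lceil C_0R_n^*\rceil$ and $C_0$ large. On $\Gamma_n$ and given the design, the vectors $\mathbf y_1,\dots,\mathbf y_k$ are independent and have exactly the laws of the steps of the limit walks. Hence $(K^0_{n,j})_j$ is within distance $O(e^{-2R_n^*})$ of $(K^{(j)})_j$. Passing to $(K_{n,j})_j$ adds at most $\sum_j\mathbb P(K_{n,j}\ne K^0_{n,j})$. This is $O(R_n^*e^{-R_n^*})$ by (20) and Lemma 8. $\square$

## 4. Application

We first express the rate through classical invariants of $\theta$. Let $d_n$ denote the left-hand side of (20) or of (21). By Theorem 2 and Lemma 8,
$$\log(1/d_n)=R_n+O(\log R_n)=o(n^{1/3}). \tag{26}$$
Put $\lambda:=\liminf_{q\to\infty}q\|q\theta\|$. The irrationality exponent $\rho\in[2,\infty]$ is the supremum of all $w$ such that $|\theta-p/q|\le q^{-w}$ for infinitely many fractions. For the facts on Diophantine approximation used here we refer to Bugeaud (2004) [4].

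**Corollary 5.** *Under the assumptions of Theorem 2,*
$$\liminf_{n\to\infty}n^{-1/5}\log(1/d_n)=\frac54\Big(\frac{2c^4\lambda^2}v\Big)^{1/5}. \tag{27}$$
*If $\lambda>0$, then $\log(1/d_n)$ is of exact order $n^{1/5}$. In general (7) holds, with the values $0$ and $1/3$ when $\rho=\infty$.*

*Proof.* By (26) it suffices to study $R_n$. For $q=xn^{1/5}$, the expression minimized in (19) equals
$$n^{1/5}\Big(cx+\frac{(q\|q\theta\|)^2}{2vx^4}\Big).$$
The right-hand side of (27) is $\inf_{x>0}\{cx+\lambda^2/(2vx^4)\}$. The minimizing $q$ tends to infinity because $R_n=o(n)$, and this gives "$\ge$" in (27). For "$\le$", fix $x>0$, take $q\to\infty$ with $q\|q\theta\|\to\lambda$, and choose $n=\lceil(q/x)^5\rceil$.

Suppose that $|\theta-p/q|\ge bq^{-w}$ for all fractions. This holds for every $w>\rho$, and for $w=2$ if $\lambda>0$. Then
$$R_n\ge b\min_q(q+nq^{-2w})\ge bn^{1/(2w+1)}.$$
By Dirichlet's theorem, for each $Q\ge1$ there is $q\le Q$ with $\|q\theta\|\le1/Q$. Our supposition forces $q\ge bQ^{1/(w-1)}$, and so
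$$R_n\le C\big(Q+nQ^{-2w/(w-1)}\big).$$
The choice $Q=n^{(w-1)/(3w-1)}$ gives $R_n\le Cn^{(w-1)/(3w-1)}$.

Conversely, let $1<w<\rho$ and take one of the infinitely many fractions with $\delta:=|\theta-p/q|\le q^{-w}$. For $n=\lceil q^{2w+1}\rceil$ we get $R_n\le Cq\le Cn^{1/(2w+1)}$.

Next put $Q:=1/(2q\delta)\ge\frac12\delta^{-(w-1)/w}$. A fraction with denominator at most $Q$ either equals $p/q$ or differs from it by at least $2\delta$. In both cases its distance from $\theta$ is at least $\delta$. For $n=\lceil Q/\delta^2\rceil\le CQ^{(3w-1)/(w-1)}$ it follows that
$$R_n\ge\min\{cQ,\ n\delta^2/(2v)\}\ge bn^{(w-1)/(3w-1)}.$$
Letting $w\to\rho$ proves (7). When $\rho=\infty$, the two remaining bounds come from Lemma 8. $\square$

We have $\rho=2$ for almost every $\theta$ and, by Roth's theorem, for every algebraic irrational. In these cases $d_n=\exp(-n^{1/5+o(1)})$. By Hurwitz's theorem $\lambda\le1/\sqrt5$, with equality for the golden section. So for no irrational $\theta$ does $n^{-1/5}\log(1/d_n)$ tend to infinity.

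We turn to maximum likelihood. In (1), replace the squared loss by
$$\ell(y,a):=-y\log a-(1-y)\log(1-a),$$
and restrict the levels to $[a_0,1-a_0]$ with $0<a_0<1/2$. Define all minimizers with respect to this criterion, and put
$$\vartheta(a,a'):=\frac{\log\{(1-a)/(1-a')\}}{\operatorname{logit}a'-\operatorname{logit}a},\qquad\theta_j:=\vartheta(\alpha_j,\alpha_{j+1}),\qquad v:=\sum_{i=j}^{j+1}\Big(\frac{\partial\theta_j}{\partial\alpha_i}\Big)^2\frac{\alpha_i(1-\alpha_i)}{|J_i|}.$$

**Theorem 6.** *Suppose that (C1)–(C3) hold with these definitions and that all $\alpha_i$ lie in $(a_0,1-a_0)$. Then Theorem 2 and Corollaries 4 and 5 hold for the maximum likelihood estimator.*

*Proof.* The loss enters the proofs only through Lemma 9 and through its invariance under $(y,a)\mapsto(1-y,1-a)$, which $\ell$ shares. We check the three parts of the proof of that lemma.

The consistency argument is unchanged, because $\ell$ is bounded and continuous on $\{0,1\}\times[a_0,1-a_0]$. For the localization we use
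$$\ell(y,a)-\ell(y,a')=(\operatorname{logit}a'-\operatorname{logit}a)\big(y-\vartheta(a,a')\big).$$
This gives (30) with the slope $\vartheta(a_j,a_{j+1})$ and a factor of the same sign as $a_{j+1}-a_j$.

For the linearization, interior minimizing levels are again the cell means, so (31) holds. Taylor's formula then gives Lemma 9(3), with the factors $1/2$ in $\psi_j$ replaced by $\partial\theta_j/\partial\alpha_i$. Its quadratic remainder is $O(M/n)$. Finally, $\vartheta(a,a')$ is the mean of $u$ between $a$ and $a'$ under the weight $1/(u(1-u))$. Hence both derivatives are positive and $v>0$. $\square$

If $m=g_{(\tau,\alpha)}$, the displayed identity shows that now $c^+=c^-$. Thus both $\omega^+$ and $\omega^-$ contribute to (21), in contrast to Remark 3. Irrational slopes arise here even for rational levels. For instance, the levels $1/4$ and $1/2$ give $\theta=1-\log2/\log3$, so the speed of convergence is determined by the rational approximations of $\log2/\log3$.

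## Appendix A

This appendix contains the three lemmas used above. The first concerns the event $\mathcal E$ from the proof of Proposition 1.

**Lemma 7.**

1. *Uniformly for $u=p'/q'$ in a compact subset of $(0,1)$ and $0\le a\le q'$,*
$$E_u[e^{-\beta\zeta_a};\mathcal E]\le Cq'^{-3/2}\big(1+a\wedge(q'-a)\big)^{-3/2}.$$
2. *For the fractions $r=p/q$ from Step 1 of that proof and fixed $a\ge0$,*
$$q^{3/2}E_r[e^{-\beta\zeta_a};\mathcal E]\to h_a^+\big/\sqrt{2\pi\theta(1-\theta)}.$$

*Proof.* Consider a word of zeros and ones with length $q'$ and sum $p'$. A cyclic shift of it lies in $\mathcal E$ exactly when it starts at a strict minimum of $\zeta_0,\dots,\zeta_{q'-1}$. Hence $P_u(\mathcal E)\le P_u(\zeta_{q'}=0)/q'$. Equality holds for reduced fractions, because then these $q'$ values are distinct.

Put $\gamma_0:=\delta_0$ and
$$\gamma_l(dx):=P_u(\zeta_1<0,\dots,\zeta_l<0,\ \zeta_l\in dx),\qquad\phi_l(dx):=P_u(\zeta_l<0,\ \zeta_l\in dx).$$
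The Spitzer–Baxter identity states that $\sum_{l\ge0}z^l\gamma_l$ is the convolution exponential of $\sum_{l\ge1}z^l\phi_l/l$ for $|z|<1$. Differentiation yields Eppel's recursion (see [19]),
$$l\,\gamma_l=\sum_{i=0}^{l-1}\gamma_i*\phi_{l-i}. \tag{28}$$

(1) Binomial point probabilities are at most $Cl^{-1/2}$, uniformly in $u$. This settles $a\in\{0,q'\}$ and shows that $\int e^{\beta x/2}\phi_l(dx)\le Cl^{-1/2}$.

Let $f_l:=\int e^{\beta x/2}\gamma_l(dx)$. The identity gives $\sum_lf_l\le C$, and (28) gives
$$lf_l\le C\sum_{i<l}f_i(l-i)^{-1/2}.$$
So $f_l\le C/l$. Splitting the last sum at $l/2$ then yields $f_l\le Cl^{-3/2}$. The analogous numbers $f_l'$ for $-\zeta$ obey the same bound.

Let $0<a<q'$. On $\mathcal E$ the first $a$ steps have positive partial sums, and the remaining steps, read backwards, have negative partial sums. Also $e^{-\beta\zeta_a}=e^{-\beta\zeta_a/2}e^{\beta(\zeta_{q'}-\zeta_a)/2}$ there. Thus the expectation is at most $f_a'f_{q'-a}$, which proves (1).

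(2) Regard $\mathcal E$ as a set of words with length $q$ and sum $p$. Since $p-q\theta\to0$, its probability is asymptotic to $(2\pi\theta(1-\theta))^{-1/2}q^{-3/2}$ under both $P_r$ and $P_\theta$. Both measures induce the uniform law on $\mathcal E$.

From now on $\zeta$ is centred with $\theta$. No fraction with denominator less than $q$ lies in the closed interval between $r$ and $\theta$. So a sum of fewer than $q$ centred steps has the same sign for both centrings.

In particular, for $q>a$ the first $a$ letters of a word in $\mathcal E$ form a word $w$ with $\zeta_1(w),\dots,\zeta_a(w)>0$. Fix such a $w$ with $a\ge1$. Put $z:=\zeta_a(w)$ and $z_q:=z-(p-q\theta)\to z$. Reading the remaining letters backwards gives
$$P_\theta(\mathcal E,\text{ the word begins with }w)=P_\theta(w)\,\gamma_{q-a}(\{-z_q\}),$$
where $\gamma$ is taken with $u=\theta$.

In (28) with $l=q-a$, fix $i$ and an atom $x>-z$ of $\gamma_i$. For large $q$ the point $-z_q-x$ is negative, stays bounded, and lies in the lattice of $\zeta_{l-i}$. By the local limit theorem, its $\phi_{l-i}$-mass is asymptotic to $(2\pi\theta(1-\theta)q)^{-1/2}$. No atom of $\gamma_i$ equals $-z$, since $(a+i)\theta\notin\mathbb Z$. Fatou's lemma therefore gives
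$$\liminf P_\theta(\text{the word begins with }w\mid\mathcal E)\ge P_\theta(w)V^+(z). \tag{29}$$

For a centred random walk, the renewal function is harmonic:
$$E_\theta[V^+(z+\zeta_1);\ z+\zeta_1\ge0]=V^+(z),\qquad z\ge0;$$
see Tanaka (1989) [18] and Bertoin and Doney (1994) [2]. Hence the right-hand sides of (29), summed over the finitely many $w$, give $V^+(0)=1$. The probabilities on the left also sum to one, so each converges to its lower bound. Multiplying by $e^{-\beta z}$ and summing over $w$ proves (2), because $r\to\theta$. $\square$

**Lemma 8.** *For irrational $\theta$ we have $R_n\to\infty$ and $R_n=o(n^{1/3})$. Moreover, for large $n$,*
$$bR_n^{-2}e^{-R_n}\le\Sigma_n\le CR_ne^{-R_n}.$$

*Proof.* Since $\|q\theta\|>0$ for each $q$, we have $R_n\to\infty$. Let $\varepsilon>0$. By Weyl's equidistribution theorem, for large $n$ there is $q\in[\varepsilon n^{1/3},2\varepsilon n^{1/3}]$ with $\|q\theta\|^2\le\varepsilon^3$. Hence $R_n\le(2c+1/(2v))\varepsilon n^{1/3}$.

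We use $be^{-x^2/2}/(1+x)\le\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$. The upper estimate gives
$$\Sigma_n\le\sum_{q\ge1}\min(e^{-R_n},e^{-cq})\le CR_ne^{-R_n}.$$
For the minimizing $q$ in (19), the fraction $p/q$ nearest to $\theta$ is reduced and tends to $\theta$, so it occurs in (5). It satisfies $q\le R_n/c$ and $n(\theta-p/q)^2/v\le2R_n$. Its term alone gives the lower bound. $\square$

For the last lemma, order the observations by their $X$-values. Denote by $(X_{j,l},Y_{j,l})$ the one with rank $\#\{i:X_i\le\tau_j\}+l$. Put $e_j:=\operatorname{sgn}(\alpha_{j+1}-\alpha_j)$, $\theta_{n,j}:=(\alpha_{n,j}+\alpha_{n,j+1})/2$, and
$$\psi_j(x,y):=\sum_{i=j}^{j+1}\frac12\,\frac{\mathbf 1\{x\in J_i\}(y-\alpha_i)}{|J_i|},\qquad\Psi_{n,j}:=\frac1n\sum_{i=1}^n\psi_j(X_i,Y_i).$$
The variable $\psi_j(X,Y)$ is bounded and centred, and its variance is the number $v$ in (19).

**Lemma 9.** *Assume (C1)–(C3). There are constants $b,C$ with the following property. Let $M=M_n\to\infty$ be integers with $M=o(n^{1/3})$. Then for large $n$ there are events $\Omega_n\subseteq\Gamma_n$, where $\Gamma_n$ depends only on the design and $\mathbb P(\Omega_n)\ge1-Ce^{-bM}$, such that for every $j$:*

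1. *On $\Gamma_n$, the conditional law of $\mathbf y_j:=(Y_{j,l})_{-M<l\le M}$ given the design has density $1+o(1)$, uniformly, with respect to the product of Bernoulli laws with mean $m_j^-$ for $l\le0$ and $m_j^+$ for $l\ge1$.*
2. *On $\Omega_n$, both $K_{n,j}$ and $K^0_{n,j}$ lie in $[-M,M]$. They minimize there the two-sided partial sums of $e_j(Y_{j,l}-\theta_{n,j})$ and of $e_j(Y_{j,l}-\theta_j)$, respectively.*
3. *On $\Omega_n$, $|\theta_{n,j}-\theta_j-\Psi_{n,j}|\le CM/n$ and $|\theta_{n,j}-\theta_j|\le C\sqrt{M/n}$.*

*Proof.* **Consistency.** The function $S$ is continuous on the compact set
$$\Theta:=\{0\le t_1\le\dots\le t_k\le1\}\times[0,1]^{k+1}.$$
A point of $\Theta$ with an empty cell describes a function with fewer than $k$ jumps. Such a function has infinitely many admissible parametrizations, so by (C1) it cannot minimize $S$. Thus $(\tau,\alpha)$ is the only minimizer on $\Theta$.

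Further, $\sup_\Theta|S_n-S|$ is at most a constant times the Kolmogorov distance between the empirical and the true law of $X+Y$. By the Dvoretzky–Kiefer–Wolfowitz inequality, for each $\varepsilon>0$ the following holds outside an event of probability $2e^{-bn}$: all components of $\tau_n-\tau$, $\tau_n^0-\tau$ and $\alpha_n-\alpha$ are at most $\varepsilon$ in absolute value.

Choose $\varepsilon$ so small that

- the intervals $[\tau_j-\varepsilon,\tau_j+\varepsilon]$ are disjoint subsets of $(0,1)$;
- $|\alpha_{j+1}-\alpha_j|>2\varepsilon$;
- $\pm e_j(m(x)-\theta_j)\ge2\varepsilon$ for $0<\pm(x-\tau_j)\le\varepsilon$.

The last requirement can be met by (C2) and (C3).

**Localization.** Let $\Gamma_n$ be the event that each of the intervals $(\tau_j-4M/n,\tau_j]$ and $(\tau_j,\tau_j+4M/n]$ contains at least $M$ design points. By Chernoff's bound, $\mathbb P(\Gamma_n)\ge1-2ke^{-M}$. By (C2), the density in (1) is a product of $2M$ factors $1+O(\sqrt{M/n})$. Since $M^{3/2}=o(\sqrt n)$, this proves (1).

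Telescoping over the levels gives
$$nS_n(t,a)=\sum_i(Y_i-a_{k+1})^2+2\sum_{j=1}^k(a_{j+1}-a_j)\sum_{i:X_i\le t_j}\Big(Y_i-\frac{a_j+a_{j+1}}2\Big). \tag{30}$$
On the consistency event, $t_j$ can be varied in $[\tau_j-\varepsilon,\tau_j+\varepsilon]$ without disturbing the order of the break-points. If $K_{n,j}$ or $K_{n,j}^0$ equals $l>M$, comparison with $t_j=\tau_j$ in (30) gives
$$\sum_{i=1}^le_j\big(Y_{j,i}-m(X_{j,i})\big)\le-\varepsilon l.$$
Given the design, this has probability at most $e^{-2\varepsilon^2l}$ by Hoeffding's inequality. The case $l<-M$ is symmetric. So outside an event of probability $Ce^{-bM}$, all $K_{n,j}$ and $K^0_{n,j}$ lie in $[-M,M]$. On $\Gamma_n$, every count in $[-M,M]$ is realized by some $t_j\in[\tau_j-\varepsilon,\tau_j+\varepsilon]$. Now (2) follows from (30).

**Linearization.** Let $N_i$ be the number of design points in $J_i$, and let $\Xi_i:=\sum_{l:X_l\in J_i}(Y_l-\alpha_i)$. By Hoeffding's inequality, outside an event of probability $Ce^{-2M}$ we have, for all $i$,
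$$|\Xi_i|\le\sqrt{nM},\qquad\big|N_i-n|J_i|\big|\le\sqrt{nM}.$$
Let $\Omega_n$ be the part of $\Gamma_n$ outside all exceptional events met so far. On $\Omega_n$, the $i$-th estimated cell differs from $J_i$ by at most $2M$ observations, and $\alpha_{n,i}$ is its mean response. Hence
$$\alpha_{n,i}-\alpha_i=\frac{\Xi_i+O(M)}{N_i+O(M)}=\frac{\Xi_i}{n|J_i|}+O(M/n)=O\big(\sqrt{M/n}\big). \tag{31}$$
Averaging over $i=j,j+1$ gives (3). $\square$
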